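# A Short Proof of the Properties of a Filled Function for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Zhang, Ng, Li and Tian on their two-parameter filled function is derived from a single inequality along rays. Let the objective function be Lipschitz with constant $L$, and let the parameters satisfy $\rho>0$ and $0\le\mu<\rho/L^2$. Then the current local minimizer is a strict local maximizer of the filled function, and no point with a higher objective value is a local minimizer or a stationary point of it. For $\rho$ in the original range, the filled function has an interior minimizer on each segment leading to a neighborhood of a better minimizer. This point lies in the better basin if the segment last enters that basin above the current level, a condition also used in the original proof. No differentiability is required.

**Key words:** Global optimization, Filled function method, Lipschitz function, Radial monotonicity

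## 1. Introduction

A local search applied to a nonconvex function may stop at a minimizer that is far from the best one. The filled function method of Ge [1] leaves such a point by minimizing an auxiliary function, and restarts the local search once a lower objective value appears. The problem under study is

$$(P)\qquad \min_{x\in X} f(x),$$

where $X\subset\mathbb R^n$ is a closed bounded domain. As in [8], $f$ is taken to be Lipschitz on $\mathbb R^n$ with constant $L>0$.

The *basin* of $f$ at an isolated minimizer $x_i^*$ is the connected open set $B_i^*$ around $x_i^*$ from which steepest descent leads to $x_i^*$. Basins are called lower or higher according to the values of $f$ at their minimizers, and a *hill* is a basin of $-f$. Refining Ge's definition, Zhang, Ng, Li and Tian [8] ask three things of a filled function $p$ at a local minimizer $x_1^*$:

(P1) $p$ has a maximum at $x_1^*$, and a hill of $p$ covers $B_1^*$;

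(P2) basins higher than $B_1^*$ contain neither minimizers nor saddle points of $p$;

(P3) given a lower basin $B_2^*$, each line from $x_1^*$ to a point near $x_2^*$ carries a minimizer of $p$, relative to that line, which lies in $B_2^*$.

Earlier filled functions are due to Ge [1], Ge and Qin [2], Liu [3] and Xu et al. [6]. The function introduced in [8] can be written as

$$p(x)=\max[0,f(x_1^*)-f(x)]+\mu\,u(x)^2-\rho\|x-x_1^*\|^2, \tag{1.1}$$

where $u(x)=\max[0,f(x)-f(x_1^*)]$. The main result of [8] is the group of Theorems 2.1 and 2.4–2.7 there, which give (P1)–(P3) their precise form for this function. The proof starts from two comparison theorems for general pairs of points, one of which involves a constant $M$ depending on the pair. Stationary points are excluded by a separate case analysis, in which $\mu$ is made small after the point has been fixed. Another case analysis locates the minimizer in (P3). Later papers, such as Ng, Li and Zhang [4], Wang, Shang and Zhang [5] and Zhang, Zhang and Xu [7], work with other auxiliary functions and modified definitions. I know of no other proof of this result for (1.1).

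The purpose of this paper is to obtain the whole result from one observation: *if $f(y)\ge f(x_1^*)$, then $y$ minimizes $p$ on the segment from $x_1^*$ to $y$.* The constant $M$ and both case analyses then disappear, and one explicit bound on $\mu$ serves at all points. Three ingredients are borrowed. Testing the direction $x-x_1^*$ is customary in this subject and occurs in [8, Theorem 2.4]. A difference of squares is factored in [8, Theorem 2.2], and the signs of $p$ at the two ends of a segment are compared in [8, Theorem 2.7]. The simplification comes from comparing only points of one ray, with no restriction on $f$ at the nearer point.

Two informal phrases in [8] need care. First, Theorem 2.7 there assumes that no lower basin lies "between" $B_1^*$ and $B_2^*$. Its proof uses this as the inequality $f(x_B)>f(x_1^*)$ at the point $x_B$ where the segment enters $B_2^*$, and it has the same meaning here. Second, the hill in (P1) is represented in the theorems of [8] by a strict local maximum together with an outward decrease of $p$. Those statements are proved here. The literal statement about ascent trajectories is false in general and is not claimed.

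Section 2 contains the complete proof. Section 3 records a consequence for the search direction. Section 4 gives two examples which show that the two phrases cannot be taken literally, and Section 5 concludes the paper.

## 2. The filled function and its properties

Throughout this section and the next, $x_1^*$ is a local minimizer of the $L$-Lipschitz function $f$, and

$$\rho>0,\qquad 0\le\mu<\rho/L^2. \tag{2.1}$$

Put $\kappa=\rho-\mu L^2>0$. Line segments are written $[x,y]$, with a round bracket at an omitted endpoint. Note that $p(x_1^*)=0$.

**Lemma 2.1.** *Assume (2.1). Let $y\ne x_1^*$ satisfy $f(y)\ge f(x_1^*)$, and let $x\in[x_1^*,y)$. With $s=\|x-x_1^*\|$ and $t=\|y-x_1^*\|$,*

$$p(y)-p(x)\le-\kappa\,(t^2-s^2)<0.$$

*Proof.* The function $u$ is nonnegative and $L$-Lipschitz, and it vanishes at $x_1^*$. Since $\|y-x\|=t-s$,

$$u(y)^2-u(x)^2=[u(y)-u(x)]\,[u(y)+u(x)]\le L(t-s)\cdot L(t+s).$$

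The first term of (1.1) is zero at $y$ and nonnegative at $x$. Hence $p(y)-p(x)\le(\mu L^2-\rho)(t^2-s^2)$. □

Each of the following three theorems applies the lemma to a suitable choice of points.

**Theorem 2.1.** *Assume (2.1). Then $p(y)<0=p(x_1^*)$ whenever $y\ne x_1^*$ and $f(y)\ge f(x_1^*)$. In particular, $x_1^*$ is a strict local maximizer of $p$. If $x_1^*$ solves $(P)$, then $p<0$ on $X\setminus\{x_1^*\}$.*

*Proof.* Take $x=x_1^*$ in Lemma 2.1. □

This gives Theorems 2.1 and 2.8 of [8]. The bound on $\mu$ cannot be relaxed, because $f(x)=L\|x\|$ and $x_1^*=0$ yield $p(x)=(\mu L^2-\rho)\|x\|^2$.

**Theorem 2.2.** *Assume (2.1). Let $f(x)>f(x_1^*)$ and $e=(x-x_1^*)/\|x-x_1^*\|$. For all sufficiently small $\tau>0$,*

$$p(x+\tau e)<p(x)<p(x-\tau e)<0,$$

$$p(x+\tau e)-p(x)\le-2\kappa\tau\|x-x_1^*\|. \tag{2.2}$$

*Thus every local minimizer, stationary point or saddle point of $p$ lies in the set $\{x: f(x)\le f(x_1^*)\}$.*

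*Proof.* For small $\tau$, the points $x_1^*$, $x-\tau e$, $x$, $x+\tau e$ lie on a ray in this order, and $f(x\pm\tau e)>f(x_1^*)$ by continuity. Apply Lemma 2.1 to each consecutive pair. The last pair gives (2.2), which rules out both a local minimum and a zero gradient at $x$. □

This gives Theorems 2.4–2.6 of [8], with their conditions on $\mu$ replaced by (2.1) alone. Since $f>f(x_1^*)$ throughout any higher basin, Property (P2) follows.

Now let $x_2^*$ be a local minimizer with $f(x_2^*)<f(x_1^*)$. By continuity, there are a ball $N$ centered at $x_2^*$ and a number $\varepsilon_1>0$ such that

$$f(x_1^*)-f(x)>\varepsilon_1\quad\text{for all }x\in N.$$

Fix any such pair, and set $D_1=\sup_{x\in N}\|x-x_1^*\|^2$. When the basin $B_2^*$ is in question, we take $N\subset B_2^*$. For $x_2\in N$, the segment $[x_1^*,x_2]$ then starts outside $B_2^*$ and ends inside it. We write $x_B$ for the boundary point of $B_2^*$ on this segment that is nearest to $x_2$.

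**Theorem 2.3.** *Assume (2.1) and $\rho<\varepsilon_1/D_1$, and let $x_2\in N$. Then $p$ attains a minimum on $[x_1^*,x_2]$, and every minimizer $x'$ has the following properties:*

1. *$x'$ is not an endpoint, so it is a local minimizer of $p$ on the line through $x_1^*$ and $x_2$;*
2. *$f\le f(x_1^*)$ on $[x',x_2]$, and in particular $f(x')\le f(x_1^*)$;*
3. *if $N\subset B_2^*$ and $f(x_B)>f(x_1^*)$, then $x'\in B_2^*$.*

*Proof.* The minimum exists by compactness. It is negative, since $p<0$ at the points of $(x_1^*,x_2]$ close to $x_1^*$ by Theorem 2.1. As $p(x_1^*)=0$ and $p(x_2)>\varepsilon_1-\rho D_1>0$, Item 1 holds.

If some $y\in(x',x_2]$ had $f(y)\ge f(x_1^*)$, Lemma 2.1 would give $p(y)<p(x')$, which is impossible. So $f<f(x_1^*)$ on $(x',x_2]$, and Item 2 follows by continuity.

Under the hypothesis of Item 3, Item 2 shows that $x_B\notin[x',x_2]$. This segment therefore misses the boundary of $B_2^*$. It contains $x_2\in B_2^*$, so it lies in $B_2^*$. □

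This gives Theorem 2.7 of [8] over the same parameter range, and the proof of the main result is complete. It also shows that every minimizer on the segment has the required properties, however $f$ behaves between $x_1^*$ and $x_B$.

The two remarks below complete the comparison with [8]. Neither was used above.

*Remark 2.1.* The inequality $f(x_B)>f(x_1^*)$ is asserted in [8] without argument. It does hold when the segment passes into $B_2^*$ from a basin that is not lower than $B_1^*$. Indeed, suppose that $x_B$ is in the closure of the basin $B$ at an isolated minimizer $c$ with $f(c)\ge f(x_1^*)$. The open sets $B$ and $B_2^*$ are disjoint, so $x_B\ne c$. An isolated local minimizer is strict, so $f\ge m>f(c)$ on some small sphere about $c$ that leaves $x_B$ outside. Descent trajectories from points of $B$ near $x_B$ cross this sphere. Hence $f\ge m$ at those points, and $f(x_B)\ge m>f(x_1^*)$.

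*Remark 2.2.* The auxiliary Theorems 2.2 and 2.3 of [8] compare points $x,y$ that need not share a ray. Both have objective values at least $f(x_1^*)$, and their distances from $x_1^*$ are $s<t$. If $f(y)-f(x)\le K(t-s)$ with $K\ge0$, the factorization in Lemma 2.1 gives

$$p(y)-p(x)\le(\mu LK-\rho)(t^2-s^2).$$

Together with Theorem 2.1, this recovers both results. Take $K=0$ for Theorem 2.3 of [8]. For Theorem 2.2 of [8], take $K=M$, which is admissible by the mean value theorem and the definition of $M$ there.

## 3. A consequence for numerical implementation

The algorithm of [8] accepts the search direction $D_2=-\nabla p(x)$ only after checking that $D_2^T(x-x_1^*)\ge0$, and it reduces $\mu$ when the check fails. Once (2.1) holds, the check cannot fail above the current level.

**Theorem 3.1.** *Assume (2.1). If $f(x)>f(x_1^*)$ and $f$ is differentiable at $x$, then*

$$D_2^T(x-x_1^*)\ge2\kappa\|x-x_1^*\|^2>0.$$

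*Proof.* Divide (2.2) by $\tau$, let $\tau\downarrow0$, and multiply by $-\|x-x_1^*\|$. □

## 4. Examples

Both objective functions below are Lipschitz and coercive, and each has exactly two local minimizers.

**Problem 1** (The condition at $x_B$). Let $n=1$ and $f(0)=0$. Let $f'$ be constant on each side of $[-1,7]$ and interpolate linearly between the following values:

| $x$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ |
|---|---|---|---|---|---|---|---|---|---|
| $f'(x)$ | $-1$ | $0$ | $1$ | $0$ | $-100$ | $0$ | $-1$ | $0$ | $1$ |

The local minimizers are $x_1^*=0$ and $x_2^*=6$. The gradient flow has the basins $(-\infty,2)$ and $(4,\infty)$, and no others. On $N=(5,7)$ we have $f<-99$, so we may take $\varepsilon_1=99$, $D_1=49$, $\rho=1$ and any $\mu$ allowed by (2.1). On $(4,7)$ the function $f$ is negative, and

$$p'(x)=-f'(x)-2x\le1-8<0.$$

Hence no segment $[0,x_2]$ with $x_2\in N$ has its minimizer in $B_2^*$. Here $x_B=4$ and $f(x_B)=-99$. The mere absence of a third basin is therefore not enough for Item 3 of Theorem 2.3.

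**Problem 2** (The hill in (P1)). For $x=(\xi,\eta)\in\mathbb R^2$ and $b=(1,1)$, let

$$f=\min[f_1,f_2],\qquad f_1(x)=\xi^2+2\eta^2,\qquad f_2(x)=200\|x-b\|-5.$$

The local minimizers are $x_1^*=0$ and $b$. Steepest descent for $f_1$ from $w=(2,2)$ follows the arc $\eta=\xi^2/2$ to the origin. Along this arc, $f_1\le12$ and $\|x-b\|\ge0.1$, so $f_2\ge15$. Thus $f=f_1$ near the arc, and $w\in B_1^*$.

Take $\rho=1$ and $\mu=0$. These values are admissible in all the theorems above, with $\varepsilon_1=4$ and a small ball $N$ about $b$. Then

$$p(x)=\max[0,\,5-200\|x-b\|]-\|x\|^2.$$

On $(b,w]$, the direction $(-1,-1)$ is a direction of fastest increase for both terms. Steepest ascent from $w$ therefore runs along the diagonal to $b$. Since $p(b)=3>p(x_1^*)$, it cannot converge to $x_1^*$. So $B_1^*$ is not contained in the hill of $p$ at $x_1^*$.

## 5. Conclusions

For a Lipschitz objective function and $0\le\mu<\rho/L^2$, the theorems of [8] on the filled function (1.1) follow from a single comparison of two points on a ray. The same comparison yields the local maximum at $x_1^*$, excludes stationary points above the current level and, for $\rho<\varepsilon_1/D_1$, locates the minimizer on a segment. Basins enter only in the last step, through the value of $f$ at one boundary point.

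## References

1. Ge, R. P. (1990), A filled function method for finding a global minimizer of a function of several variables, *Mathematical Programming* 46, 191–204.
2. Ge, R. P. and Qin, Y. F. (1987), A class of filled functions for finding global minimizers of a function of several variables, *Journal of Optimization Theory and Applications* 54, 241–252.
3. Liu, X. (2001), Finding global minima with a computable filled function, *Journal of Global Optimization* 19, 151–161.
4. Ng, C. K., Li, D. and Zhang, L. S. (2010), Global descent method for global optimization, *SIAM Journal on Optimization* 20, 3161–3184.
5. Wang, W., Shang, Y. and Zhang, Y. (2010), Finding global minima with a filled function approach for non-smooth global optimization, *Discrete Dynamics in Nature and Society* 2010, Article ID 843609.
6. Xu, Z., Huang, H. X., Pardalos, P. M. and Xu, C. X. (2001), Filled functions for unconstrained global optimization, *Journal of Global Optimization* 20, 49–65.
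7. Zhang, Y., Zhang, L. S. and Xu, Y. (2009), New filled functions for nonsmooth global optimization, *Applied Mathematical Modelling* 33, 3114–3129.
8. Zhang, L. S., Ng, C. K., Li, D. and Tian, W. W. (2004), A new filled function method for global optimization, *Journal of Global Optimization* 28, 17–43.
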